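# Random Polarization Is a Perceptron: The Optimal Rate for Arbitrary Sets on the Unit Sphere

Claude

*Autonomous unpublished manuscript*

## Abstract

The perceptron rule that reflects its weight vector after every mistake extends to arbitrary measurable hypotheses. The extension is known in geometry as *polarization*. Let $n\ge3$, and let the examples be uniform on the unit sphere in $\mathbb R^n$ and labeled without noise by an origin-centered halfspace. We prove that, from any fixed Borel hypothesis that accepts half of the sphere, the rule reaches error $\epsilon$ with probability $1-\delta$ after

$$\mathcal O\left(\frac1\epsilon\left(n+\log\frac1\delta\right)\right)$$

examples. This matches the lower bound of Long (1995). More generally, $s$ uniformly random polarizations bring any Borel set within expected distance

$$\mathcal O\left(\frac ns\right)$$

of the polar cap of equal measure. The previous bound was $\mathcal O(2^n/s)$ (Burchard (2011)). We determine the worst-case rate up to universal constants for every measure of the set, and we obtain the optimal dependence on the dimension for bounded sets in Euclidean space. For nonlinear hypotheses our bounds concern the number of examples, not the running time.

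**Keywords:** Halfspace learning, perceptron, polarization, Chow parameters, uniform distribution

## 1. Introduction

The uniform distribution on the sphere is the standard test case for halfspace learning. Here $\Theta((n+\log(1/\delta))/\epsilon)$ examples are necessary and sufficient (Long (1995, 2003)), also for polynomial time algorithms (Balcan and Long (2013)). A very simple rule comes close: after a mistake on $x$, reflect the weight vector in the hyperplane $x^\perp$. The rule goes back to Motzkin and Schoenberg (1954). It was analyzed for uniform examples in Dasgupta et al. (2009) and, under the name ADAPTIVEPERCEPTRON, in Schmalhofer (2020). Its error never increases. The latter paper asks whether other algorithms do better, and how far the result generalizes.

The same reflection is a special case of an operation on arbitrary sets. *Polarization*, or two-point symmetrization, pushes a set across a mirror wherever there is room on the other side. It is a basic tool for proving isoperimetric and rearrangement inequalities, see Baernstein and Taylor (1976). Rates of convergence for random polarizations were first obtained in Burchard and Fortier (2013), and Euclidean balls are studied in detail in Fortier (2012). For the sphere, Burchard (2011) shows that the expected distance to a cap after $s$ steps is at most $C_n/s$. Her upper bound on $C_n$ is exponential in $n$ and her lower bound is linear. Bounds polynomial in the dimension are known for Steiner and Minkowski symmetrization of convex bodies (Klartag (2004)), but polarization does not preserve convexity.

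We close this gap by showing $C_n=\Theta(n)$, with the optimal dependence on the confidence and on the measure of the set. Thus the sample complexity of the reflection rule does not rely on a linear hypothesis. Up to a universal constant, no set is slower than the slowest cap of the same measure. As a special case, ADAPTIVEPERCEPTRON itself has optimal sample complexity, so no algorithm can save more than a constant factor in examples.

Table 1: Number of uniform examples for error $\epsilon$.

| article | method | initial hypothesis | examples |
|---|---|---|---|
| Long (1995) | any | – | $\Omega\left(\frac1\epsilon(n+\log\frac1\delta)\right)$ |
| Long (2003) | consistent halfspace | – | $\mathcal O\left(\frac1\epsilon(n+\log\frac1\delta)\right)$ |
| Schmalhofer (2020) | reflection | halfspace | $\mathcal O\left(\frac n\epsilon(\log\frac1\epsilon+\log\frac1\delta)\right)$ |
| Burchard (2011) | polarization | any set of measure $1/2$ | $\mathcal O(2^n/\epsilon)$, in expectation |
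| this paper | polarization | any set of measure $1/2$ | $\mathcal O\left(\frac1\epsilon(n+\log\frac1\delta)\right)$ |

Section 2 fixes notation. In Section 3 we describe the algorithm and observe that the Chow vector of its hypothesis performs a perceptron update with an adaptive learning rate. Section 4 proves the main result, Theorem 2. A rearrangement inequality bounds the mean of the learning rate from below. In dimension three this inequality is an identity, and we use three-dimensional sections to show that the mean does not come from too few examples. Section 5 contains the matching lower bound and two extensions, and Section 6 lists open problems.

## 2. Preliminaries

Throughout, $n\ge3$, $\mu$ is the uniform probability measure on $S^{n-1}\subset\mathbb R^n$, and all sets are Borel. The unknown target is a unit vector $w^*$. A *labeled example* is a pair $(x,b)$ with $x\sim\mu$ and $b=\operatorname{sign}\langle w^*,x\rangle$. Examples are independent. The vector $u=bx$ is uniform on the hemisphere
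$$H=\{u\in S^{n-1}:\langle u,w^*\rangle\ge0\}.$$
We write $d^*=\langle u,w^*\rangle$ and $\sigma_uz=z-2\langle u,z\rangle u$.

A *hypothesis* is a set $A\subset S^{n-1}$. Let $A^*=\{z:\langle z,w^*\rangle\ge\cos r\}$ be the cap with $\mu(A^*)=\mu(A)$, and put
$$\operatorname{err}(A)=\mu(A\,\triangle\,A^*),\qquad p=\sin^{n-2}r\le1 .$$
So $p$ is the boundary area of $A^*$ relative to that of a hemisphere. If $\mu(A)=1/2$, then $A^*$ is the target halfspace, $p=1$, and $\operatorname{err}(A)$ is the usual classification error.

The *Chow vector* of $A$ is $c(A)=\int_Az\,d\mu(z)$. Let $\lambda=\lambda(A)=\|c(A^*)\|$. Among sets of a given measure, a cap maximizes the integral of a linear function. Hence $\|c(A)\|\le\lambda$. We define the *deficit* and, for $0<\mu(A)<1$, the *relative deficit*
$$\Phi(A)=\lambda-\langle c(A),w^*\rangle,\qquad q(A)=\Phi(A)/\lambda\in[0,2].$$
For a cap whose center has angle $\beta$ to $w^*$ we have $q=1-\cos\beta$.

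One coordinate of a uniform point of $S^{k-1}$ has density $\gamma_k(1-t^2)^{(k-3)/2}$, where $\gamma_k^2\le(k-1)/(2\pi)$. Its mean absolute value $m_k$ satisfies $m_k\ge\sqrt{2/(\pi k)}$ and $m_3=1/2$. Let $P_V$ denote the orthogonal projection onto $V$. For a unit vector $e\in\mathbb R^k$ and a uniformly random three-dimensional subspace $V$, the moments of the beta distribution give
$$\mathbb E\|P_Ve\|^2=3/k,\qquad \mathbb E\|P_Ve\|^{-2}=k-2.\tag{1}$$

We use two classical theorems.

**Fact A (Baernstein and Taylor (1976))** *If $K:[0,2]\to\mathbb R$ is bounded and nonincreasing, then*
$$\int_A\int_AK(\|y-z\|)\,d\mu(y)\,d\mu(z)\le\int_{A^*}\int_{A^*}K(\|y-z\|)\,d\mu(y)\,d\mu(z).$$

**Fact B (hypercontractivity, Nelson (1973))** *Let $Y,Y'$ be standard Gaussian vectors that are jointly Gaussian, with cross-covariance of operator norm at most $\rho\le1$. Then every $F\ge0$ satisfies $\mathbb E[F(Y)F(Y')]\le\|F(Y)\|_{1+\rho}^2$.*

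## 3. Polarizing Perceptron – The Algorithm

One labeled example compares many pairs of points at once. If $\langle u,z\rangle<0$, then
$$\langle\sigma_uz,w^*\rangle-\langle z,w^*\rangle=2|\langle u,z\rangle|\,d^*\ge0.\tag{2}$$
A hypothesis that accepts $z$ and rejects $\sigma_uz$ therefore has this pair in the wrong order. Exchanging the two decisions on all such pairs gives the polarization
$$A^u=(A\cap\sigma_uA)\ \cup\ \{z\in A\cup\sigma_uA:\langle u,z\rangle>0\}.$$
It depends on $w^*$ only through the label.

**Algorithm 1:** POLARIZINGPERCEPTRON

> **Input:** Initial hypothesis $A_0$, number of examples $s$
> **Output:** Hypothesis $A_s$
> **for** $i=1\ldots s$ **do**
> &emsp;Draw a labeled example $(x,b)$ and set $u\leftarrow bx$;
> &emsp;$A_i\leftarrow(A_{i-1})^u$;
> **end**
> **return** $A_s$;

**Proposition 1 (basic properties)** *For every set $A$ and every $u\in H$:*

*(a) $\mu(A^u)=\mu(A)$ and $\operatorname{err}(A^u)\le\operatorname{err}(A)$.*

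*(b) $c(A^u)=c(A)+\eta\,u$, with the learning rate*
$$\eta=\eta_A(u)=\int_{A\setminus\sigma_uA}|\langle u,z\rangle|\,d\mu(z)-\langle c(A),u\rangle\ \ge0.\tag{3}$$
*In particular, $\Phi(A^u)=\Phi(A)-\eta d^*$.*

*(c) If $A$ is a cap with center $w$, then $A^u=A$ when $\langle u,w\rangle\ge0$. Otherwise $A^u$ is the congruent cap with center $\sigma_uw$.*

**Proof** Split $A\setminus\sigma_uA$ into $M_+$ and $M_-$ according to the sign of $\langle u,z\rangle$. Polarization replaces $M_-$ by $\sigma_uM_-$, which is disjoint from $A$. By (2), no moved point leaves $A^*$. This gives (a).

Let $I_\pm=\int_{M_\pm}|\langle u,z\rangle|\,d\mu$. A point $z\in M_-$ moves by $2|\langle u,z\rangle|u$, so the Chow vector moves by $2I_-u$. Since $A\cap\sigma_uA$ is symmetric, $\langle c(A),u\rangle=I_+-I_-$. Hence the expression in (3) equals $2I_-$, which proves (b).

For a cap with center $w$, every $z\in A\setminus\sigma_uA$ satisfies $\langle w,z\rangle>\langle w,\sigma_uz\rangle$, that is, $\langle u,z\rangle\langle u,w\rangle>0$. So $M_-$ is empty if $\langle u,w\rangle\ge0$, and $M_+$ is empty otherwise. This gives (c). ■

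By (c), the algorithm is exactly ADAPTIVEPERCEPTRON when $A_0$ is a hemisphere. By (b), it remains a perceptron algorithm on Chow vectors for every $A_0$. However, the learning rate now depends on the whole set, and the Chow vector has to grow as well as turn.

## 4. Polarizing Perceptron – Analysis

Our main theorem needs no regularity of the initial hypothesis.

**Theorem 2** *There is a universal constant $C$ with the following property. Let $n\ge3$, $s\ge1$, $\delta\in(0,1]$, and let $A_0\subset S^{n-1}$ be a fixed Borel set with $0<\mu(A_0)<1$. Then with probability at least $1-\delta$,*
$$\operatorname{err}(A_s)\le C\,p\ \frac{n+\ln(1/\delta)}{s}.$$
*Moreover, $\mathbb E[\operatorname{err}(A_s)]\le Cpn/s$.*

For $\mu(A_0)=1/2$ this is the sample bound in Table 1. In particular, for $n\ge3$, ADAPTIVEPERCEPTRON $(\epsilon,\delta)$-learns from $\mathcal O((n+\log(1/\delta))/\epsilon)$ examples, with $\mathcal O(n)$ operations per example.

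A halfspace at angle $\beta$ to the target is updated with probability $\beta/\pi$. In a typical update, both $\eta/\lambda$ and $d^*$ have order $\beta/\sqrt n$. The following lemma says that every set does at least as well on average, with $\sqrt q$ in the role of $\beta$.

**Lemma 3 (progress of one update)** *There is a universal $\kappa\in(0,1]$ such that the following holds. Let $q=q(A)>0$ and $\tau=\sqrt{q/n}$. For $u$ uniform on $H$, the random variable*
$$Z=\min\left\{1,\frac{\eta}{\lambda\tau}\right\}\cdot\mathbf 1\{d^*\ge\kappa\tau\}$$
*satisfies $\mathbb E[Z]\ge\kappa\sqrt q$.*

### 4.1. Proof of Theorem 2 with Lemma 3

We first convert deficit into error.

**Lemma 4 (error and deficit)** *If $0<\mu(A)<1$, then $\operatorname{err}(A)\le2p\sqrt{q(A)}$.*

**Proof** Since $A$ and $A^*$ have equal measure,
$$\Phi(A)=\int_{A\triangle A^*}|\langle z,w^*\rangle-\cos r|\,d\mu(z).$$
Consider $A^*\setminus A$ if $\cos r\ge0$, and $A\setminus A^*$ otherwise. This set has measure $\operatorname{err}(A)/2$. It lies on a side of the level $\cos r$ on which $\langle z,w^*\rangle$ has density at most $\gamma_n\sin^{n-3}r$. Therefore
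$$\Phi(A)\ge\frac{(\operatorname{err}(A)/2)^2}{2\gamma_n\sin^{n-3}r}.$$
Direct integration gives $\lambda=\gamma_n\sin^{n-1}r/(n-1)$. Hence $\operatorname{err}(A)^2\le8\gamma_n^2p^2q/(n-1)\le(4/\pi)p^2q$. ■

**Proof [Theorem 2]** Let $q_i=q(A_i)$, and let $Z_i$ be the variable of Lemma 3 in step $i$, with $Z_i=0$ if $q_{i-1}=0$. We have $\eta d^*/\lambda\ge\kappa\tau^2Z$, so Proposition 1(b) gives
$$q_i\le q_{i-1}(1-\kappa Z_i/n)\le q_{i-1}e^{-\kappa Z_i/n}.\tag{4}$$

Suppose that $\sqrt q\le2\theta$ at some time, and count steps from that time. Let $E_T$ be the event $\sqrt{q_T}>\theta$. These events decrease with $T$. Since $e^{-z}\le1-z/2$ on $[0,1]$, Lemma 3 shows that on $E_{i-1}$ the conditional expectation of $e^{-Z_i}$ given the past is at most $e^{-\kappa\theta/2}$. By induction,
$$\mathbb E\left[\mathbf 1_{E_T}\,e^{-(Z_1+\dots+Z_T)}\right]\le e^{-\kappa\theta T/2}.$$
On $E_T$, inequality (4) forces $Z_1+\dots+Z_T\le(n/\kappa)\ln4\le2n/\kappa$. Thus
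$$\mathbb P[E_T]\le\exp\left(2n/\kappa-\kappa\theta T/2\right).\tag{5}$$

Now fix $0<\theta<\sqrt2$. Put $\theta_j=2^j\theta$, and let $J$ be the largest index with $\theta_J<\sqrt2$. Initially $\sqrt q\le2\theta_J$. Run consecutive phases $j=J,\dots,0$ of lengths
$$T_j=\left\lceil\frac2{\kappa\theta_j}\left(\frac{2n}\kappa+\ln\frac{2^{j+1}}\delta\right)\right\rceil .$$
By (5), if phase $j$ starts with $\sqrt q\le2\theta_j$, it ends with $\sqrt q\le\theta_j$ except with probability $\delta/2^{j+1}$. The total length is at most $C_1(n+\ln(1/\delta))/\theta$ for a universal $C_1$. Consequently, with probability at least $1-\delta$,
$$\sqrt{q_s}\le C_1\,\frac{n+\ln(1/\delta)}s .$$
This is trivially true if the right side is at least $\sqrt2$. Lemma 4 gives the first claim, and integrating the tail gives the second. ■

### 4.2. Proof of Lemma 3 with Lemmas 5 and 6

Fix $A$. Let $V$ be a subspace of dimension $k\ge3$ with $P_Vw^*\ne0$, and put
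$$e_V=P_Vw^*/\|P_Vw^*\|,\qquad H_V=H\cap V .$$
A uniform point of $S^{n-1}$ can be written as $y+R(y)v$, where $y\in V^\perp$, $R(y)=\sqrt{1-\|y\|^2}$, and $v$ is uniform on the unit sphere of $V$ and independent of $y$. We regard the *section*
$$A_y=\{v\in V\cap S^{n-1}:y+R(y)v\in A\}$$
as a hypothesis in dimension $k$ with target $e_V$. Then $P_Vc(A)=\mathbb E_y[R(y)c(A_y)]$. Define
$$\lambda_V=\mathbb E_y[R(y)\lambda(A_y)],\qquad \Phi_V=\mathbb E_y[R(y)\Phi(A_y)]=\lambda_V-\langle c(A),e_V\rangle.\tag{6}$$
For $V=\mathbb R^n$ these are $\lambda$ and $\Phi(A)$. The next two lemmas are proved in Sections 4.3 and 4.4.

**Lemma 5 (learning rate within a subspace)** *For $V$ as above:*

*(a) For $u$ uniform on $H_V$ we have $\mathbb E[\eta_A(u)]\ge m_k\Phi_V$. If $k=3$, then $\mathbb E[\eta_A(u)]=\Phi_V/2$.*

*(b) Every $u\in H_V$ satisfies $\eta_A(u)^2\le8\lambda_V\Phi_V$.*

*(c) If $V\subset V'$, then $\|P_Vw^*\|\,\Phi_V\le\|P_{V'}w^*\|\,\Phi_{V'}$.*

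**Lemma 6 (second moment)** *There is a universal $K\ge1$ such that a uniformly random three-dimensional subspace $V$ satisfies $\mathbb E[\Phi_V^2]\le K\,\mathbb E[\Phi_V]^2$.*

**Proof [Lemma 3]** Draw a uniformly random three-dimensional $V$, and then $u$ uniformly from $H_V$. Then $u$ is uniform on $H$. Lemma 5(a), applied to $V$ and to $\mathbb R^n$, gives
$$\mathbb E[\Phi_V]=2\,\mathbb E[\eta]\ge2m_n\lambda q\ge\lambda q/\sqrt n .$$
Let $B=\sqrt{32K}$. Call $V$ *good* if
$$\Phi_V\ge\frac{\lambda q}{2\sqrt n},\qquad\|P_Vw^*\|\ge\frac1{B\sqrt n},\qquad\|P_Vc(A)\|\le\frac{B\lambda}{\sqrt n}.$$
By Lemma 6 and the Paley–Zygmund inequality, the first condition has probability at least $1/(4K)$. By (1) and Markov's inequality, the other two fail with probabilities at most $1/B^2$ and $3/B^2$. So $V$ is good with probability at least $1/(8K)$.

Fix a good $V$. From (6) and $q\le2$ we obtain
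$$\lambda_V\le\Phi_V+\frac{B\lambda}{\sqrt n}\le\Phi_V\left(1+\frac{2B}q\right)\le\frac{4B}q\,\Phi_V .$$
Put $\theta=\sqrt{q/(512B)}$. Lemma 5(b) now gives $\eta\le\Phi_V/(4\theta)$ on all of $H_V$. Hence $4\theta\eta/\Phi_V$ takes values in $[0,1]$, and by Lemma 5(a) its mean is $2\theta$. In dimension three, $\langle u,e_V\rangle$ is uniform on $[0,1]$. It follows that
$$Z'=\frac{4\theta\eta}{\Phi_V}\cdot\mathbf 1\{\langle u,e_V\rangle\ge\theta\}\quad\text{satisfies}\quad\mathbb E[Z'\mid V]\ge2\theta-\theta=\theta .$$
Whenever $Z'>0$, we have
$$d^*=\|P_Vw^*\|\langle u,e_V\rangle\ge\frac{\tau}{B\sqrt{512B}},\qquad\eta=Z'\,\frac{\Phi_V}{4\theta}\ge Z'\lambda\tau\sqrt{8B}\ge Z'\lambda\tau .$$
Choose $\kappa=\min\{1/B,1/(8K)\}/\sqrt{512B}$. Then $Z\ge Z'$ for every good $V$, and so $\mathbb E[Z]\ge\theta/(8K)\ge\kappa\sqrt q$. ■

### 4.3. Proof of Lemma 5

**Proof [Lemma 5]** (a) We begin with $V=\mathbb R^n$. Fix $z\in S^{n-1}$, and let $u$ be uniform on $H$. We claim that
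$$z'=\sigma_uz\ \text{ has density }\ \|z-z'\|^{2-n}\ \text{ with respect to }\mu.\tag{7}$$
Since $\sigma_u=\sigma_{-u}$, we may take $u$ uniform on the whole sphere. The law of $z'$ is then invariant under rotations fixing $z$. The variable $t=|\langle u,z\rangle|=\|z-z'\|/2$ has density $2\gamma_n(1-t^2)^{(n-3)/2}$. Hence $\langle z,z'\rangle=1-2t^2$ has density $\gamma_n(1-t^2)^{(n-3)/2}/(2t)$. Under $\mu$ its density would be $\gamma_n(4t^2(1-t^2))^{(n-3)/2}$. The ratio is $(2t)^{2-n}$, which proves (7).

Now average (3), using (7) and $\mathbb E[u]=m_nw^*$:
$$\mathbb E[\eta_A(u)]=\frac12\int_A\int_{S^{n-1}\setminus A}\|z-z'\|^{3-n}\,d\mu(z')\,d\mu(z)-m_n\langle c(A),w^*\rangle.\tag{8}$$
The integral of this kernel over $A\times S^{n-1}$ is finite and depends only on $\mu(A)$. Apply Fact A to bounded truncations of the kernel and pass to the limit. This shows that the double integral in (8) is at least its value for $A^*$. For $n=3$ the kernel is constant, so the two values are equal.

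By Proposition 1(c), $\eta_{A^*}$ vanishes on $H$. Subtracting (8) for $A^*$ from (8) for $A$ gives
$$\mathbb E[\eta_A(u)]\ge m_n\Phi(A),$$
with equality if $n=3$.

For general $V$ and $u\in H_V$, polarization acts on each section separately. Thus $\eta_A(u)=\mathbb E_y[R(y)\eta_{A_y}(u)]$. Apply the case just proved to each $A_y$, in dimension $k$, and average over $y$.

(b) The sections of $A$ and $A^u$ have the same measures. So both $P_Vc(A)$ and $P_Vc(A^u)$ have norm at most $\lambda_V$. Both have inner product at least $\lambda_V-\Phi_V$ with $e_V$, because $\langle u,e_V\rangle\ge0$. Any vector $a$ with these two properties satisfies
$$\|a-\lambda_Ve_V\|^2\le2\lambda_V^2-2\lambda_V(\lambda_V-\Phi_V)=2\lambda_V\Phi_V .$$
The two vectors differ by $\eta_A(u)u$, and the triangle inequality gives (b).

(c) Let $A^V$ be obtained by replacing every section $A_y$ by the cap around $e_V$ of the same measure. Then $c(A^V)-c(A)$ lies in $V$, and $P_Vc(A^V)=\lambda_Ve_V$. Hence
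$$\langle c(A^V)-c(A),w^*\rangle=\|P_Vw^*\|\,\Phi_V .$$
The set $A^{V'}$ maximizes $\langle c(\cdot),w^*\rangle$ among all sets whose $V'$-sections have the same measures as those of $A$. Since $V\subset V'$, the set $A^V$ is one of these. This proves (c). ■

### 4.4. Proof of Lemma 6

**Proof [Lemma 6]** Let $X$ be an $n\times6$ matrix of independent standard Gaussians. Let $O,O'$ be uniformly random $6\times3$ matrices with orthonormal columns, with $X,O,O'$ independent. Let $V'$ and $V$ be the column spans of $X$ and $XO$. Almost surely $V'$ has dimension $k=\min\{n,6\}$. By rotation invariance, $V$ is uniformly distributed, and given $V'$ it is uniform among the three-dimensional subspaces of $V'$.

Given $V'$, a uniform point of $H_V$ is therefore uniform on $H_{V'}$. The two statements of Lemma 5(a) give
$$\mathbb E[\Phi_V\mid V']\ge2m_k\Phi_{V'} .$$
Lemma 5(c) and (1) give
$$\mathbb E[\Phi_V^2\mid V']\le(k-2)\,\Phi_{V'}^2 .$$
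We have $(k-2)/(4m_k^2)\le3\pi<10$. Since $V'$ is a function of $X$, Jensen's inequality yields
$$\mathbb E[\Phi_V^2]\le10\,\mathbb E\big[\mathbb E[\Phi_V\mid V']^2\big]\le10\,\mathbb E\big[\mathbb E[\Phi_V\mid X]^2\big]=10\,\mathbb E[F(XO)F(XO')],\tag{9}$$
where $F(Y)=\Phi_{\operatorname{span}Y}$ is a bounded nonnegative function of an $n\times3$ matrix.

Given $O$ and $O'$, the matrices $XO$ and $XO'$ are standard Gaussian, and their cross-covariance has norm $\rho=\|O^\top O'\|$. Two random three-dimensional subspaces of $\mathbb R^6$ almost surely meet only in $0$. So $\rho<1$ almost surely.

Put $\alpha=(1-\rho)/(1+\rho)>0$. By Fact B and Hölder's inequality, with norms taken in Gaussian measure,
$$\mathbb E[F(XO)F(XO')\mid O,O']\le\|F\|_{1+\rho}^2\le\|F\|_1^{2\alpha}\,\|F\|_2^{2-2\alpha}.$$
We may assume $\|F\|_2>0$. For $\xi=\|F\|_1/\|F\|_2\in(0,1]$, inequality (9) becomes
$$\mathbb E[\xi^{2\alpha}]\ge1/10 .$$
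The law of $\alpha$ depends neither on $n$ nor on $A$. By dominated convergence, the left side tends to $0$ as $\xi\to0$. Hence $\xi$ is at least a universal positive constant, which is the claim. ■

## 5. Lower Bound and Extensions

### 5.1. Caps Are Slowest up to a Constant

The error is always at most $2\min\{\mu(A_0),1-\mu(A_0)\}$. Together with this trivial bound, Theorem 2 is tight in all parameters.

**Theorem 7** *Let $n\ge3$, $s\ge1$, $0<a<1$ and $0<\delta\le1/3$. There is a cap $A_0$ of measure $a$ such that, with probability at least $\delta$,*
$$\operatorname{err}(A_s)\ge\frac1{8\pi}\min\left\{a,\ 1-a,\ p\,\frac{n+\ln(1/\delta)}s\right\}.$$

**Proof** Start with a cap whose center has angle $\beta_0=\min\{1,\max\{n,\ln(1/\delta)\}/s\}$ to $w^*$. The center follows ADAPTIVEPERCEPTRON, and its angle $\beta_i$ never increases. We show that $\beta_s\ge\beta_0/2$ with probability at least $\delta$.

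If $\ln(1/\delta)\ge n$, no update occurs with probability $(1-\beta_0/\pi)^s\ge e^{-\beta_0s}\ge\delta$. Otherwise we use Lemma 6 of Schmalhofer (2020). It implies that one example raises $\cos\beta$ in expectation by
$$\frac2{\pi n}(\sin\beta-\beta\cos\beta)\le\frac{2\beta^3}{3\pi n}.$$
The expected total increase is thus at most $2\beta_0^2/(3\pi)$. Halving the angle requires an increase of at least $\beta_0^2/3$. By Markov's inequality this has probability at most $2/\pi<2/3$.

It remains to estimate the symmetric difference of two congruent caps at angle $\beta$. By taking complements we may assume $a\le1/2$. Project onto the plane of the two centers. The length $R$ of the projection satisfies $\mathbb P[R>t]=(1-t^2)^{(n-2)/2}$. On the circle of radius $R$, the caps are two arcs of a common angle $\ell\le\pi$. They differ on a fraction $\min\{\beta,\ell\}/\pi$ of the circle. Hence
$$\operatorname{err}=\frac1\pi\int_0^\beta g(\varphi)\,d\varphi,\qquad g(\varphi)=\mathbb P[\ell>\varphi]=\left(1-\frac{\cos^2r}{\cos^2(\varphi/2)}\right)_+^{(n-2)/2}.$$

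The function $g$ is nonincreasing and log-concave on $[0,\pi)$, with $g(0)=p$ and $\int_0^\pi g=2\pi a$. Let $\varphi_0=\sup\{\varphi<\pi:g(\varphi)\ge p/2\}$. Log-concavity gives $g(\varphi)\le2^{-j}p$ for $\varphi>j\varphi_0$. So $\pi a\le p\varphi_0$, and in particular $a\le p$. Therefore
$$\operatorname{err}\ge\frac{p\min\{\beta,\varphi_0\}}{2\pi}\ge\min\left\{\frac{p\beta}{2\pi},\frac a2\right\}.$$
Inserting $\beta\ge\beta_0/2$ completes the proof. ■

### 5.2. Fewer Mirrors for a Known Pole

In geometric applications $w^*$ is known and the mirrors may be chosen. Then the dependence on $\epsilon$ becomes polylogarithmic, while the dependence on $n$ stays linear.

**Corollary 8** *Let $n\ge3$ and $\epsilon,\delta\in(0,1/2]$. There is a distribution on $H$, depending only on $n$, $\epsilon$ and $w^*$, with the following property. For every fixed $A_0$, polarizing with*
$$s=\mathcal O\left(n\log\frac1\epsilon\,\log\frac1{\epsilon\delta}\right)$$
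*independent draws gives $\operatorname{err}(A_s)\le\epsilon p$ with probability at least $1-\delta$.*

**Proof** We may assume $0<\mu(A_0)<1$. Let $\theta=\kappa\epsilon/2$. Reweight the uniform distribution on $H$ by $\min\{1,\theta/(\sqrt n\,d^*)\}$. The density of $\sqrt n\,d^*$ is at most $1$, so the normalizing constant $N$ is at most $\theta(2+\ln(1/\theta))$.

While $\sqrt q>\epsilon/2$, the weight equals $\theta/(\sqrt n\,d^*)$ on the event $d^*\ge\kappa\tau$. By Lemma 3, the expected decrease of $q$ in one step is then at least
$$\frac\theta{N\sqrt n}\cdot\tau\cdot\kappa\sqrt q\ \ge\ \frac{\kappa q}{n(2+\ln(1/\theta))}.$$
It follows that
$$\mathbb E\big[q_s\mathbf 1\{\sqrt{q_s}>\epsilon/2\}\big]\le2\exp\left(-\frac{\kappa s}{n(2+\ln(1/\theta))}\right).$$
Markov's inequality and Lemma 4 give the claim. ■

### 5.3. Euclidean Space

Let $A\subset\mathbb R^k$ lie in the centered ball of radius $L$. Write $|A|$ for its volume, and let $A^*$ be the centered ball of that volume. A *random mirror* is a hyperplane $\{z:\langle v,z\rangle=-t\}$, with $v$ uniform on $S^{k-1}$ and $t$ independent and uniform on $[0,L]$. Polarization moves $z\in A$ to its mirror image if that image is closer to the origin and not in $A$. Burchard and Fortier (2013) prove the rate $1/s$ with a constant that, relative to $|A|$, is exponential in $k$.

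**Theorem 9** *Let $k\ge2$, let $A_0$ lie in the centered ball of radius $L$, and let $A_0^*$ have radius $r>0$. After $s$ independent random mirrors,*
$$\frac{\mathbb E\,|A_s\triangle A_0^*|}{|A_0|}\le C\,\frac{k^2L}{rs}$$
*for a universal $C$. For $r\le L/2$ and all sufficiently large $s$, some ball of radius $r$ attains this bound up to a universal factor.*

**Proof** On the sphere, (7) expresses $\mathbb E[\eta d^*]$ as a double integral. Lemma 3 therefore gives
$$\int_A\int_{S^{n-1}\setminus A}\frac{\langle z'-z,w^*\rangle_+}{\|z-z'\|^{n-2}}\,d\mu(z')\,d\mu(z)\ge\frac{\kappa^2}n\cdot\frac{\Phi(A)^{3/2}}{\lambda^{1/2}}.\tag{10}$$
We pass to the flat limit. For $A\subset\mathbb R^k$ put
$$J(A)=\int_A\frac{\|z\|^2}2dz-\int_{A^*}\frac{\|z\|^2}2dz,\qquad G(A)=\int_A\int_{\mathbb R^k\setminus A}\frac{(\|z\|^2-\|z'\|^2)_+}{2\|z-z'\|^{k-1}}\,dz'\,dz .$$
Let $n=k+1$, let $w^*$ be the last basis vector, and let $\omega_k$ be the area of $S^k$. Map $A$ into $S^k$ by $z\mapsto(hz,\sqrt{1-h^2\|z\|^2})$ and let $h\to0$.

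Uniformly on the ball of radius $L$ and up to factors $1+o(1)$, distances scale by $h$, the measure $\mu$ becomes $h^kdz/\omega_k$, and height differences become $h^2(\|z\|^2-\|z'\|^2)/2$. So the left side of (10), the deficit and $\lambda$ are respectively
$$\frac{h^{k+3}(G(A)+o(1))}{\omega_k^2},\qquad\frac{h^{k+2}(J(A)+o(1))}{\omega_k},\qquad\frac{h^k(|A|+o(1))}{\omega_k}.$$
We obtain $G(A)\ge\kappa^2\omega_kJ(A)^{3/2}/(n|A|^{1/2})$.

For $\|z\|\le L$, polar coordinates around $z$ show that its mirror image $z'$ has density $\|z-z'\|^{1-k}/(2L\omega_{k-1})$ on $\{\|z'\|<\|z\|\}$. Thus one step lowers $J$ in expectation by $G(A)/(2L\omega_{k-1})$. Moreover, $\omega_k/\omega_{k-1}=1/\gamma_n\ge\sqrt{2\pi/k}$. By Jensen's inequality, the numbers $y_i=\mathbb E[J(A_i)]/|A_0|$ satisfy
$$y_{i+1}\le y_i-\nu\,y_i^{3/2},\qquad\nu=\frac{\kappa^2}{2Lk^{3/2}}.$$
Hence $y_i^{-1/2}$ grows by at least $\nu/2$ per step, and $y_s\le4/(\nu s)^2$.

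If $|A^*\setminus A|=m|A|$, then
$$\frac{J(A)}{|A|}\ge\frac1{|A|}\int_{A^*\setminus A}\frac{r^2-\|z\|^2}2\,dz\ge\frac{r^2}2\int_0^m\left(1-(1-x)^{2/k}\right)dx\ge\frac{r^2m^2}{2k}.$$
This proves the upper bound.

For the lower bound, a ball with center $z$ remains a ball. One step lowers $\|z\|^2$ in expectation by
$$\mathbb E\big[4t(-\langle v,z\rangle-t)_+\big]=\frac2{3L}\,\mathbb E\big[\langle v,z\rangle_+^3\big]\le\frac{\|z\|^3}{Lk^{3/2}}.$$
Start with $\|z\|=\ell:=Lk^{3/2}/(2s)$. By Markov's inequality, the final center has norm at least $\ell/2$ with probability at least $1/3$. For small $\ell$, a shift by $\ell/2$ produces a relative symmetric difference of order $\sqrt k\,\ell/r$. ■

## 6. Conclusions and Open Problems

The reflection perceptron and random polarization are the same process, and its worst-case rate on the sphere is now known up to universal constants. Arbitrary sets are no harder than caps. Hypotheses of measure $1/2$ approach the target halfspace at the information-theoretically optimal rate.

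Two extensions are immediate. Polarization of a bounded function $f$ acts on each level set, so the expected $L^1$ distance to its symmetric rearrangement is $\mathcal O((\sup f-\inf f)\,n/s)$. Also, the variable $Z$ of Lemma 3 is nonnegative. Hence Theorem 2 holds with $\alpha s$ in place of $s$ whenever each example, given the past, has a law dominating $\alpha\mu$. The error is still measured under $\mu$.

Several questions remain. Does Theorem 2 hold for example distributions far from uniform, such as all isotropic log-concave ones? Can one sample of polynomial size serve all initial sets simultaneously? Finally, evaluating $A_s$ at a point by the definition may take $2^s$ evaluations of $A_0$. It would be useful to find nonlinear hypothesis classes on which the update, or a good approximation of it, can be computed efficiently.
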